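# Meta-Learning and Rule-Independent Universality: One Initialization of a Shallow Network Can Dictate the Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning stores a learning algorithm in the initial weights of a network. Existing universality theorems for this approach use deep networks whose weights are tailored to a particular loss and step size. We show that neither depth nor such tailoring is needed. Take any polynomial-time learner on a finite grid whose hypotheses are one-hidden-layer ReLU networks obeying the span constraint of gradient descent. We construct a polynomial-size initialization of a one-hidden-layer network with a bias transformation such that training all weights fits the data and reproduces the learner's prediction at every unseen input. The same initialization works for the squared, absolute, Huber and quantile losses, for all small step sizes, and for every batch order. It works even if an adversary reweights the examples and changes the loss in every epoch. For plain fully connected networks, we obtain the same guarantee for every polynomial-time learner, at a depth determined only by the depth needed to evaluate its hypotheses.

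## 1 Introduction

Model-agnostic meta-learning (MAML) learns an initialization and adapts it to each task by gradient descent (Finn et al., 2017a). Finn & Levine (2018) asked whether expressive power is lost when the update rule is not learned as well. They showed that one gradient step on a sufficiently deep network can approximate any learning procedure. Their network has a layer for every pair of cells in a discretization of the input space, and the label must be recoverable from a single gradient of the loss. Their analysis suggests that depth is important for meta-learning, and that the absolute and Huber losses discard too much information. Arnold et al. (2019) give further evidence for the role of depth.

Later work made universality efficient. Abbe & Sandon (2020) proved that online SGD on a polynomial-size network can emulate any polynomial-time learner, and noted that their result needs more than one hidden layer. Abbe et al. (2021) extended it to mini-batch and full-batch training, with a special activation function. Both constructions use deep, purpose-built graphs, the squared loss and a prescribed step size. Welper (2020) adds only a bounded number of layers, but uses stop-gradient operations and Frank–Wolfe updates. Chatziafratis et al. (2018) obtain computation in simple models by placing the program in the data. In each case the initialization is designed together with the training procedure or the dataset.

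In this paper we ask how much the initialization can determine *by itself*. Suppose that the network has one hidden layer, the data are presented unmodified, and someone else chooses the loss, the step sizes, the batches and the weights of the examples. Can we still prescribe what the network will have learned once it fits the data?

We prove that we can, with polynomial width, weights and training time. Apart from efficiency, the only restriction on the prescribed algorithm is one that gradient training itself imposes. A shallow forward pass is not known to be able to run a general algorithm, so we make the training dynamics do the computation. The main difficulty is to write accurate real numbers into the first-layer weights when the size of every update is controlled by an adversary.

## 2 Preliminaries

### 2.1 Datasets and Learners

Inputs lie in $\mathcal X=\{0,1/Q,\dots,1\}^d$ and labels in $\mathcal Y=\{0,1/Q,\dots,1\}$. A dataset $\mathcal D=\{(\mathbf x_k,y_k)\}_{k=1}^K$ has $K\ge2$ distinct inputs and arbitrary labels. We index the examples in lexicographic order, which need not be the order of training. Let $\sigma(t)=\max(t,0)$.

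A *shallow learner* consists of fixed signs $s_j\in\{\pm1\}$, fixed vectors $\mathbf w_j^0$, and a Boolean circuit mapping $\mathcal D$ to fixed-point numbers $\alpha_{jk},\beta_j$. Its hypothesis is

$$
A(\mathcal D)(\mathbf x)=\sum_{j=1}^m s_j\,\sigma\Big(\big(\mathbf w_j^0+\sum_k\alpha_{jk}\mathbf x_k\big)\cdot\mathbf x+\beta_j\Big).\tag{1}
$$

It has *complexity* $n$ if $n$ bounds $d,K,Q,m$, the circuit size, and the magnitudes and bit lengths of the parameters in (1). Section 7 shows that the form (1) is forced, and that it is no restriction on well-conditioned datasets.

### 2.2 Gradient-Based Learning with a Bias Transformation

A bias transformation is a trainable vector $\mathbf z$ concatenated to the input (Finn et al., 2017b). Finn & Levine use a scalar one in their proof and a vector in their experiments. With one hidden layer, the network is

$$
f(\mathbf x;\theta)=a_0+\sum_j a_j\,\sigma(\mathbf w_j\cdot\mathbf x+\mathbf w_j'\cdot\mathbf z+b_j).\tag{2}
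$$

It represents the same functions as an ordinary one-hidden-layer network. All parameters $\theta$, including $\mathbf z$, are trained. The derivative $\sigma'(0)$ may be any number in $[0,1]$.

## 3 Meta-Learning and Rule-Independent Universality

We first describe the update rules. A *round*, or epoch, partitions the dataset into batches $\mathcal B$ and performs, for each batch in turn, the *step*

$$
\theta\leftarrow\theta+\sum_{k\in\mathcal B}\omega_k\nabla_\theta f(\mathbf x_k;\theta).
$$

Let $r_k=y_k-f(\mathbf x_k;\theta)$ be the residual when example $k$ is used. Fix an integer constant $p\ge1$. The round is *admissible* if

- **(A1)** $\omega_kr_k\ge0$ for all $k$;
- **(A2)** $|\omega_l|\le n\max(1,|r_l|/|r_k|)^p\,|\omega_k|$ for all $k,l$ with $r_k\ne0$.

Thus every example pulls toward its label, and comparable errors receive comparable weights. The *mass* of a step, round or run is the sum of its $|\omega_k|$. Batches and weights are otherwise arbitrary, and may depend on the data, the parameters and the whole history.

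**Theorem 1.** *Let $A$ be a shallow learner of complexity $n$, and let $0<\varepsilon<1$. There is a number $P=\mathrm{poly}(n,1/\varepsilon)$ and an initialization of (2), computable in polynomial time and having at most $P$ parameters, with the following property. For every dataset and every run of admissible rounds, each of mass at most $1/P$:*

*(a) Before the total mass reaches $1$, some round ends with $\max_k|y_k-f(\mathbf x_k;\theta)|\le\varepsilon$. Until then, all parameters and residuals are bounded by $P$.*

*(b) At the end of the first such round,*

$$
|f(\mathbf x^\star;\theta)-A(\mathcal D)(\mathbf x^\star)|\le\varepsilon\quad\text{for all }\mathbf x^\star\in\mathcal X\setminus\{\mathbf x_1,\dots,\mathbf x_K\}.\tag{3}
$$

*(c) If also $|\omega_k|\le|r_k|/P$ in every round, then (3) and the bounds in (a) persist forever, the total mass stays below $1$, and the parameters converge.*

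The learner $A$ need not fit its training data. The network does fit them, which is why (3) excludes the training inputs.

## 4 Universality of the Shallow Gradient-Based Learner

The proof is constructive. We design an idealized model in which only selected variables are trained, each at its own rate. We then realize it in (2).

In the idealized model, one example at a time has a very large residual. We call it the *driver*, and its gradient advances a clock. The clock activates instructions that read the dataset and evaluate the learner's circuit. The results depend on the signs of gradients but not on their sizes.

To write a weight vector, we give each non-driver a feedback loop, which settles only when the example has contributed a prescribed *total* amount of gradient. The driver also pushes on the weights. We cancel its push by repeating the procedure with the sign of its residual reversed.

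Several ingredients are borrowed: clocks from analog computation (Branicky, 1995), adaptation through input parameters (Zintgraf et al., 2019), the effect of ReLU rescaling on gradient descent (Neyshabur et al., 2015), approximation of derivatives (Hornik et al., 1990), and interpolation by narrow spikes (Haas et al., 2023). Polynomial hashing and integral feedback are classical. Using weights as memory goes back at least to Finn & Levine and to Abbe & Sandon.

**Constants.** For a large constant $C$, let $\nu=\varepsilon/(Cn^3)$ and $L\ge n^3/\nu$, and let $J\ge Cn^6/\varepsilon$ be prime. These determine the length $T$ of the program and a height $H$, both defined below. We then take

$$
\Gamma\ge8n^2(4HL/\nu)^p,\qquad G=100\Gamma n^3,\qquad \tau_0=\frac{\nu}{\Gamma n^2},\qquad \tau_1=\frac{\tau_0}{10n^2}.
$$

Each of $L,J,\Gamma$ is within a constant factor of its lower bound. The last constant is $R$. From here on, $\mathrm{poly}$ denotes a polynomial in $n$ and $1/\varepsilon$ that does **not** depend on $R$, and $o(1)$ denotes a quantity bounded by $\mathrm{poly}\cdot R^{-1/4}$. At the end we fix $R$ to be a sufficiently large polynomial.

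**The idealized model.** With $\tilde{\mathbf x}=(\mathbf x,1)$, let

$$
F(\mathbf x)=N(\mathbf x;\tau,q,\xi,\gamma)+h(\mathbf x),\qquad h(\mathbf x)=\sum_{j=1}^m s_j\,\sigma(\mathbf v_j\cdot\tilde{\mathbf x}+\gamma_j).
$$

We call $h$ the *head*. The trained, or *fast*, variables are listed below. All but the $\mathbf v_j$ are called *registers*.

| Variable | Role | Initial value | Rate $\lambda$ |
|---|---|---|---|
| $\tau$ | clock | $0$ | $1/R$ |
| $q$ | bits | $0$ | $R^{2p+3}$ |
| $\xi$ | integrators | $0$ | $\Gamma L/R$ |
| $\gamma_j$ | switches | $-G$ | $R^{-1/2}$ |
| $\mathbf v_j$ | head weights | $(\mathbf w_j^0,0)$ | $\Gamma$ |

Fix a nondecreasing, piecewise polynomial $C^4$ function $\rho$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $\psi=\rho'$. A bit $q$ is read through $\rho(q)$. Since $\rho$ is flat at a finished bit, reading the bit sends no gradient into it.

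**Addressing the examples.** For $b,c\in\{0,\dots,J-1\}$, let

$$
\chi_{bc}(\mathbf x)=\mathbb 1\Big[\sum_{i=1}^d(b^{i-1}\bmod J)\,Qx_i\equiv c\pmod J\Big].
$$

Each $b$ sorts the inputs into buckets $c$. Two distinct inputs share a bucket for at most $d-1$ values of $b$, since those values are roots of a nonzero polynomial. Hence more than half of all $b$ separate the $K$ training inputs. The program will set an *address bit* $q_{kbc}$ to one exactly when $b$ is among the first $\lceil J/2\rceil$ separating values and $\chi_{bc}(\mathbf x_k)=1$. Define

$$
e_k(\mathbf x)=\frac1{\lceil J/2\rceil}\sum_{b,c}\rho(q_{kbc})\chi_{bc}(\mathbf x).
$$

Once the address bits are finished,

$$
e_k(\mathbf x_l)=\mathbb 1[k=l],\qquad 0\le e_k(\mathbf x)\le2d/J\quad\text{for }\mathbf x\ne\mathbf x_k.\tag{4}
$$

**The clock.** The interval $[0,T]$ is divided into six *passes*. Pass $i$ has driver $k_i$ and sign $\zeta_i$, where

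$$
(k_i,\zeta_i)_{i=1}^6=(1,+),\,(2,+),\,(1,+),\,(2,+),\,(1,-),\,(2,-).
$$

Each pass has an opening interval of length one, followed by a working part that holds its instructions. Passes 1 to 5 end with a *handover*. Pass 6 ends with the *closing interval* $[T-2,T]$. We choose piecewise polynomial $C^3$ *profiles* $u_1,\dots,u_6$ as follows.

- On pass $i$ we have $u_i'=-1$. For $i\le5$ we also have $u_i\ge1+\max u_{i+1}$ there. From the start of pass 6 onward, $u_6(\tau)=T-\tau$.
- For $i\ge2$, $u_i$ vanishes before the handover of pass $i-1$. During that handover, $u_i\ge0$ and $u_i'\le1/L$.
- For $i\le5$, $u_i$ decreases to zero in the opening interval of pass $i+1$ and stays there.

These are constructed backward. If $u_{i+1}$ has height $H_{i+1}$, a handover of length $O(LH_{i+1})$ suffices. The working parts have polynomial length and there are only six passes. So $T$, the largest height $H$ on $[0,T]$, and the first three derivatives of the profiles are all at most $\mathrm{poly}$.

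One more profile $u_0$, with sign $\zeta_0=+$, equals $u_1$ until the address bits are finished. It then decreases to zero over a unit interval. The first term of $N$ is

$$
-R\Big[u_0(\tau)\big(1-e_1(\mathbf x)\big)+\sum_{i=1}^6\zeta_iu_i(\tau)\,e_{k_i}(\mathbf x)\Big].\tag{5}
$$

Initially this equals $-Ru_1(\tau)$, so it does not depend on unfinished address bits.

**Instructions.** The other terms of $N$ are of three kinds.

A *test* occupies a slot $[t,t+1]$ and has its own bit $q$. Its term is

$$
R^{-p-2}\,\psi(\tau-t)\,q\,g(\mathbf x),\tag{6}
$$

where $g$ is $\{0,1\}$-valued on the training inputs and may read finished bits. In each test that we use, all examples with $g=1$ have residuals of the same sign. The bit will become one exactly when such examples exist and that sign is positive.

A *switch move* by $B$ in pass $i$ occupies $[t,t+\tau_0]$. Its term is

$$
\sqrt R\;\tau_0^{-1}\psi\big((\tau-t)/\tau_0\big)\,B\,\gamma_j\,\zeta_i\,e_{k_i}(\mathbf x).\tag{7}
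$$

A *feedback loop* with target $\alpha$ acts on a non-driver $k$ and has its own integrator $\xi$. Its term is

$$
-\frac RL\,\kappa(\tau)\,E\,e_k(\mathbf x),\qquad E=\alpha\,\rho(\tau-t-2)-\xi,\qquad\kappa(\tau)=\rho(\tau-t)-\rho(\tau-t-5).\tag{8}
$$

We call $E$ the *gap*. The numbers $B$ and $\alpha$ are affine combinations of readouts of finished bits.

A *window* for head unit $j$ occupies $[t,t+6]$. It consists of a loop (8) on every non-driver, a move of $\gamma_j$ by $2G$ starting at $t+1$, and a move by $-2G$ starting at $t+4$.

**The program.** Tests and windows occupy disjoint intervals, in the following order.

1. *Read the inputs* (pass 1). For all $b,c,i$ and grid values $y$, test $g=\chi_{bc}(\mathbf x)\mathbb 1[x_i=y]$. A value of $b$ is separating exactly when $K$ of its buckets are occupied, and then the answers list the inputs. Compute the sorted inputs and the address bits by a polynomial-size NAND circuit, with one test $g=1-\rho(q')\rho(q'')$ per gate. Then lower $u_0$.

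2. *Read the labels* (pass 1 for $k\ge2$, pass 2 for $k=1$). For each $y\in\mathcal Y$, test $g=e_k$. Also add to $N$ the term $(y-\frac1{2Q})e_k(\mathbf x)$, multiplied by a smooth cutoff in $\tau$ that vanishes outside the slot and equals one on the support of $\psi(\tau-t)$. The answer is $\mathbb 1[y_k\ge y]$.

3. *Run the learner* (pass 2). Compute all $\alpha_{jk}$ and $\beta_j$, with one test $g=(1-\rho(q')\rho(q''))e_2$ per gate.

4. *Write the weights* (passes 3 to 6). Each pass has one window for every $j$. In pass 3, example $k\ge2$ has target $s_j\alpha_{jk}$. In pass 4, example 1 has target $s_j\alpha_{j1}$. All other targets are zero.

5. *Finish* (closing interval). Give every non-driver a permanent loop with target zero and $\kappa(\tau)=\rho(\tau-T+2)$. During $[T-2\tau_0,T-\tau_0]$, move every $\gamma_j$ by $G+\beta_j-\sum_k\alpha_{jk}$.

This completes the definition of $F$. It does not depend on the dataset or on the update rule. Theorem 1 follows from three lemmas.

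**Lemma 1 (realization).** *Let $\delta=R^{-2p-4}$. One can compute an initialization of (2) and numbers $\Lambda\ge2R$ and $\mu_0\le\delta$, with running time, size, weights, $\Lambda$ and $1/\mu_0$ polynomial in $R$, such that the fast variables are fixed multiples of network parameters and the following holds. Rename $\Lambda\omega_k$ as $\omega_k$, which preserves (A1) and (A2). As long as each round has mass at most $\mu_0$, the total mass is at most $R$, and the fast variables are bounded by $R^{p+2}$:*

*(i) Throughout a round, $|f-F|\le\delta$ on $\mathcal X$, where $F$ is evaluated at the start of the round.*

*(ii) A step of mass $\mu'$ changes each fast variable $\phi$ by*

$$
\lambda_\phi\Big(\sum_{k\in\mathcal B}\omega_k\,\partial_\phi F(\mathbf x_k)+\mathrm{err}\Big),\qquad|\mathrm{err}|\le\delta\mu'.
$$

*Derivatives are evaluated at the start of the round. A head unit with preactivation in $(-1,1)$ may be assigned any slope in $[0,1]$.*

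*(iii) That step changes $f(\mathbf x)-N(\mathbf x)$ by at most $\mathrm{poly}\cdot\mu'$.*

The next two lemmas use this normalization of the weights $\omega_k$.

**Lemma 2 (execution).** *Before the total mass exceeds $\mathrm{poly}$, some round ends with $\tau\ge T-\tau_1$. Up to that time the training error exceeds one. At that time all bits are finished and correct, $\tau=T-\tau_1+o(1)$, the permanent integrators are $o(1)$, and*

$$
\Big\|\mathbf v_j-(\mathbf w_j^0,0)-\sum_k\alpha_{jk}\tilde{\mathbf x}_k\Big\|_\infty=O(n\nu),\qquad\gamma_j=\beta_j-\sum_k\alpha_{jk}+o(1).\tag{9}
$$

**Lemma 3 (fitting).** *From that state, at most $\tau_0/2$ further mass is spent until the training error is at most $\varepsilon$, and (3) then holds. If $|\omega_k|\le\mu_0|r_k|$ in every round, the same mass bound holds for the entire remaining run, and (3) persists.*

The lemmas are proved in Appendices A, B and C. Take $P$ larger than $\Lambda/\mu_0$ and than the bounds on size, parameters and residuals. The total mass in the original units is at most $R/\Lambda<1$. Gradients are bounded, so finite total mass implies that the parameters converge. This proves Theorem 1. ∎

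## 5 General Universality of the Gradient-Based Learner

Two more layers remove the bias transformation, and further layers allow arbitrary hypotheses. A *general learner* of complexity $n$ consists of two NAND circuits of size at most $n$, where again $d,K,Q\le n$. The *training circuit* maps $\mathcal D$ to a bit string. The *prediction circuit* maps this string and $\mathbf x$ to a fixed-point number $A(\mathcal D)(\mathbf x)\in[-n,n]$. Every deterministic polynomial-time learner with polynomially bounded predictions has this form.

**Theorem 2.** *The conclusions of Theorem 1 hold for a plain fully connected ReLU network, with all weights trained and no bias transformation, in each of the following cases:*

*(a) $A$ is a shallow learner, and the network has three hidden layers.*

*(b) $A$ is a general learner whose prediction circuit has depth $D$, and the network has $D+O(1)$ hidden layers.*

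The depth of the training circuit does not appear, because the training dynamics evaluate that circuit. The proof is in Appendix D.

## 6 Loss Functions

Write the loss as a function $\ell(r)$ of the residual. Call it *regular* if $\ell'$ is odd and nondecreasing, $\ell'(1)=1$, and $\ell'(cr)\le c^p\ell'(r)$ for all $c\ge1$ and $r>0$. After normalization, this includes the squared, absolute, Huber and log-cosh losses, and $|r|^a$ for $1\le a\le p+1$.

**Corollary 3.** *Start from the initialization of Theorem 1 or 2. Run gradient descent on any regular loss, with any batches and shuffling, and any learning rate $0<\eta\le1/(KP^{p+1})$. Within $K(2/\varepsilon)^p/\eta$ epochs, the training error is at most $\varepsilon$ and (3) holds. If also $|\ell'(r)|\le n|r|$, the parameters converge to a point of zero training loss that satisfies (3).*

*Proof.* Here $\omega_k=\eta\,\ell'(r_k)/|\mathcal B|$, so (A1) holds. Batch sizes differ by a factor of at most $K\le n$, so regularity gives (A2). Residuals are bounded by $P$, so by induction every round has mass at most $\eta KP^p\le1/P$.

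A round that starts with training error above $\varepsilon$ uses some residual of size at least $\varepsilon/2$, by Lemma 1(i). Its mass is therefore at least $\eta(\varepsilon/2)^p/K$, which bounds the number of such rounds. Under the last hypothesis, part (c) of the theorem applies, and finite total mass forces every residual to zero. ∎

The theorems themselves allow more. The loss may change between epochs, and the examples may be reweighted within the factor permitted by (A2). This covers quantile losses, which are absolute losses with sign-dependent weights.

Finn & Levine observed that one gradient of the absolute or Huber loss does not determine the label. Corollary 3 shows that this obstruction disappears with many steps. The network moves its own prediction across the range of labels and records where the gradient changes sign.

## 7 Effect of Depth

**The form (1) is forced.** Every step on (2) changes $\mathbf w_j$ by a linear combination of training inputs. The accumulated coefficients are bounded by the total mass times $\max|a_j|$, and $\mathbf z$ can be absorbed into the biases. A data-dependent output weight can be rounded to one of polynomially many values. We include a rescaled copy of the unit for each value, and turn off the unused copies by negative biases. So every hypothesis reached with polynomial width, weights and mass is within $\varepsilon$ of the form (1).

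If $\sum_k\mathbf x_k\mathbf x_k^{\mathsf T}\succeq I/n$, then every vector $\mathbf w$ equals $\sum_k\alpha_k\mathbf x_k$ for an efficiently computable $\alpha$ with $\|\alpha\|_2\le\sqrt n\|\mathbf w\|_2$. On such datasets, Theorem 1 applies to every efficient algorithm that outputs a one-hidden-layer network with polynomially bounded weights.

**Corollary 4.** *Without a bound on the width, Theorem 1 holds for every function $A(\mathcal D)(\mathbf x^\star)$ of the dataset and the test input.*

*Proof.* Choose a linear form that maps $\mathcal X$ injectively into the integers. Three ReLU units of this form compute the indicator of any one point. Include many copies of $\pm\varepsilon/2$ times each indicator. Let a lookup circuit use the biases $\beta_j$ to select which copies are on, with all $\alpha_{jk}=0$. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

**Corollary 5.** *There is a polynomial-size initialization of (2) with the following property. Given $K=\lceil64d\ln d\rceil$ uniform examples of any parity on $\{0,1\}^d$, with probability $1-O(1/d)$, every run in Corollary 3 reaches a network that is within $1/4$ of that parity on the whole cube.*

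*Proof.* Except with exponentially small probability, the inputs are distinct and span $\mathbb F_2^d$. Gaussian elimination then finds the support $S$ of the parity. For $t=\sum_{i\in S}x_i$, the parity equals $\sigma(t)+2\sum_{l=1}^{d-1}(-1)^l\sigma(t-l)$.

It remains to check conditioning. The matrix Chernoff bound (Tropp, 2012) concerns independent positive semidefinite $d\times d$ matrices of norm at most $b$. If their expected sum is at least $aI$, then their sum is at least $aI/2$ with probability at least $1-de^{-a/(8b)}$. With $a=K/4$ and $b=d$, the failure probability is at most $1/d$. Round the coefficients finely enough and apply Theorem 1 with $\varepsilon=1/8$. ∎

## 8 Conclusion

When many gradient steps are allowed, an initialization can determine the learning algorithm without any coordination with the loss, step size or batch schedule. Depth is needed to represent the hypothesis, but not to compute it from the data.

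These are statements about expressivity. The polynomials have large degree, the initial loss is large, and we do not claim that meta-training finds these initializations. For random initializations there are known obstructions to universality (Abbe & Boix-Adserà, 2022). Our theorems do not cover continuous inputs, $K=1$ or cross-entropy, which Finn & Levine treat. Nor do they cover one-pass SGD, or updates with momentum or coordinatewise preconditioning. Whether Theorem 1 holds for one hidden layer without a bias transformation remains open.

## A Proof of Lemma 1

In this appendix, "polynomial" means polynomial in $R$. We work on the box where the fast variables are bounded by $2R^{p+2}$. Let $\delta'$ be an inverse polynomial much smaller than $\delta$.

### A.1 Approximating the Controller $N$

Expand each $e_k$, $\alpha$ and $B$ into readouts of bits. Then $N$ is a sum of polynomially many terms. Each is a constant times a product of at most six univariate functions of affine forms in $\mathbf x$ and the registers. The indicators $\chi_{bc}$ and $\mathbb 1[x_i=y]$ are functions of integer-valued linear forms with polynomial range, and we extend them by smooth bumps around the integers. All constants, ranges and derivatives up to order three are polynomially bounded.

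Cut off each univariate factor outside its range and extend it periodically. Its $l$th Fourier coefficient is at most a polynomial times $|l|^{-3}$. Truncation at polynomial degree therefore approximates the factor and its derivative to any inverse-polynomial accuracy. A product of six sinusoids is a sum of boundedly many sinusoids. Hence $N$ and its first derivatives are approximated within $\delta'$ by a linear combination of polynomially many functions $\cos(\text{affine form})$, with polynomial coefficients.

Replace each cosine by its piecewise linear interpolant of mesh $3\vartheta$. The errors in value and slope are $O(\vartheta)$. The interpolant is an affine function, realized by an always-active unit, plus one ReLU per knot with coefficient $O(\vartheta)$. At most one knot lies within $\vartheta$ of a given point. Assigning an arbitrary slope in $[0,1]$ to that unit changes the derivative by $O(\vartheta)$.

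For a small inverse-polynomial $\vartheta$, we obtain a one-hidden-layer network $\tilde N$ whose value and register derivatives are within $2\delta'$ of those of $N$. This remains true when units with preactivation in $[-\vartheta,\vartheta]$ are given arbitrary slopes. All coefficients are needed only to inverse-polynomial accuracy, so they can be computed in polynomial time.

### A.2 Setting the Rates

View $\tilde N+h$ as a fully connected network of the form (2), with the registers as its bias transformation and with absent connections initialized to zero. Call every parameter other than the fast variables *slow*.

We make two rescalings that preserve the function.

- Divide each register $\phi$ by $\sqrt{\Lambda\lambda_\phi}$, and multiply its outgoing weights by the same number.
- Divide the incoming weights and bias of each head unit by $\sqrt{\Lambda\Gamma}$, and multiply its outgoing weight by the same number.

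The result is our initialization. Taking $L,\Gamma,R,\Lambda$ to be fourth powers of integers keeps these factors rational.

If an original coordinate equals $c$ times a trained parameter, a step acts on that coordinate as a gradient step with rate $c^2$. So each fast variable has rate $\Lambda\lambda_\phi$. Each slow parameter has rate $1$, $1/(\Lambda\lambda_\phi)$, $1/(\Lambda\Gamma)$ or $\Gamma/\lambda_\phi$. After renaming $\Lambda\omega_k$ as $\omega_k$, the fast rates are $\lambda_\phi$ and the slow rates are at most a polynomial divided by $\Lambda$.

In the original coordinates, all gradients are bounded by a polynomial independent of $\Lambda$, as long as the slow parameters have moved by at most one. Choose $\Lambda$ so large that total mass $R$ moves them by a negligible inverse polynomial. In particular, their movement changes each preactivation by less than $\vartheta$. It also changes the output, and each fast derivative for fixed slopes, by less than $\delta'$.

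This gives (i) and (ii) with error $O(\delta')$, with $F$ evaluated at the current step. The functions $F$ and $\nabla N$ have polynomial Lipschitz constants. So for small enough $\mu_0$ we may evaluate them at the start of the round instead.

For (iii), integrate along a step. The contribution of $\tilde N-N$ and of all slow parameters is at most $\mu'$, by the choice of $\delta'$ and $\Lambda$. The head is Lipschitz in $\mathbf v_j$ and $\gamma_j$. By (ii) and (7), these move by at most $\mathrm{poly}\cdot\mu'$. ∎

## B Proof of Lemma 2

Consider the rounds that start with $\tau<T-\tau_1$. We maintain two invariants.

- **(I1)** Each bit whose slot has ended is correct: $q\ge3/4$ for a one, and $q\le1/4$ for a zero.
- **(I2)** We have $|q|\le R^{p+3/2}$, $|E|\le n+1$, $|\gamma_j|\le2G$, and $|\mathbf v_j\cdot\tilde{\mathbf x}|\le G-2$ on $\mathcal X$. The total mass is at most $R$.

The estimates below hold up to a first violation of an invariant, and they show that no violation occurs. We write $\Delta$ for the change in one round, $\mu$ for its mass, and $\omega_*,r_*$ for the driver's weight and residual.

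### B.1 The Clock

A non-driver $k$ carries at most one active profile $u$, of sign $\zeta$, or one active loop, and never both. By (4) to (8),

$$
r_k=R\zeta u+\frac RL\kappa E+O(\mathrm{poly}),\qquad r_*=R\zeta_iu_i+O(\mathrm{poly}\cdot\sqrt R).\tag{10}
$$

This also holds before the address bits are finished, with $u=u_0=u_1$. All residuals are at most $2RH$, and $|r_*|\ge R\tau_1/2>1$. By (A2), $\mu\le\mathrm{poly}\cdot|\omega_*|$. By (A1), $\zeta_i\omega_*=|\omega_*|$. Lemma 1(ii) now gives

$$
\Delta\tau=(1+o(1))|\omega_*|-\sum_{k\ne k_i}\omega_k\Big[\zeta u'+\frac{\kappa'E+\kappa\,\alpha\,\psi(\tau-t-2)}L\Big].\tag{11}
$$

We bound the backward push of each non-driver.

*A non-increasing profile.* If $\zeta r_k>0$, its contribution is nonnegative. Otherwise (10) gives $u\le\mathrm{poly}/R$. Let $M=\mathrm{poly}$ bound $|u'|$ and $|u''|$. Since $u\ge0$ on $[\tau,\tau+1]$,

$$
0\le u(\tau+|u'|/M)\le u-|u'|^2/(2M).
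$$

Thus $u'=o(1)$, and the contribution is $o(1)|\omega_*|$.

*A rising profile.* Here $u\le u_i-1$, so $|r_k|\le|r_*|$ and $|\omega_k|\le n|\omega_*|$. The contribution is at most $(n/L)|\omega_*|$ in size.

*A loop.* For $\tau\le T-1$ we have $u_i\ge1$, so again $|r_k|\le|r_*|$. The contribution is $O(n^2/L)|\omega_*|$. For $\tau>T-1$ it is zero.

Since $K\le n$ and $n^3/L\le\nu$, we conclude that

$$
\tfrac12|\omega_*|\le\Delta\tau\le\mathrm{poly}\cdot|\omega_*|.\tag{12}
$$

So the clock is monotone, and the total mass is at most $\mathrm{poly}$. The accumulated error from Lemma 1(ii) in any fast variable is at most $R^{2p+3}\delta\cdot\mathrm{poly}=o(1)$. Each $\Delta\tau$ is at most $\mathrm{poly}\cdot\delta$, so the Riemann sums below have error $o(1)$.

In a window or in the closing interval, only the driver has a nonzero profile, and it has the largest residual. (For $\tau>T-1$ this uses the first paragraph of B.3.) In these intervals,

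$$
\mu\le n^2|\omega_*|\le2n^2\Delta\tau,\qquad\Delta\tau\le2|\omega_*|.\tag{13}
$$

### B.2 Tests

Outside its own slot, a bit has zero derivative in $F$, so it moves by $o(1)$ in total. In its slot it changes by

$$
R^{p+1}\sum_{\text{rounds}}\psi(\tau-t)\sum_k\omega_k\,g(\mathbf x_k)+o(1).
$$

This is at most $\mathrm{poly}\cdot R^{p+1}$ in size, which preserves the bound in (I2).

In an input or gate test, all examples with $g=1$ have residual greater than one. In a label test the head is off and the term (6) is $o(1)$. So on the support of $\psi(\tau-t)$,

$$
r_k=y_k-y+\tfrac1{2Q}+o(1).
$$

In every case, the examples with $g=1$ have the intended common sign, and $|r_k|\ge1/(4Q)$. By (A2), each has $|\omega_k|\ge|\omega_*|/(\mathrm{poly}\cdot R^p)$.

If such an example exists and the sign is positive, then (12) and $\int\psi=1$ give $q\ge R/\mathrm{poly}>1$. Otherwise $q\le o(1)$. This proves (I1).

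### B.3 Feedback Loops

Up to the accumulated error, $\Delta\xi=\Gamma\kappa\,\omega_k$. Rounds with $\kappa\le R^{-1/2}$ move $\xi$ by $o(1)$ in total. If $\kappa>R^{-1/2}$ and $|E|\ge R^{-1/4}$, then $r_k$ has the sign of $E$ by (10). In that case $\xi$ moves toward its current target, by too little to overshoot. Consequently, over any interval of time, $|E|$ grows by at most the variation of $\alpha\rho(\tau-t-2)$ plus $o(1)$. Thus $E=o(1)$ until $\tau=t+2$, and $|E|\le n+o(1)$ always. For a permanent loop, $E=o(1)$ throughout.

During $[t+3,t+4]$ in a window, the target is constant and $\kappa=1$. While $|E|\ge\nu$, we have $|r_k|\ge R\nu/(2L)$. By (A2), the choice of $\Gamma$, and (13), each such round decreases $|E|$ by

$$
\Gamma|\omega_k|\ge\frac{\Gamma|\omega_*|}{n(4HL/\nu)^p}\ge8n|\omega_*|\ge4n\,\Delta\tau.
$$

Hence $|\xi-\alpha|\le\nu+o(1)$ when the clock reaches $t+4$.

### B.4 Switches

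The head contributes at most $R^{-1/2}\mu$ to $\Delta\gamma_j$, which is $o(1)$ in total. During a switch move, the brackets in (11) vanish, so $\Delta\tau=(1+o(1))|\omega_*|$. By (7),

$$
\Delta\gamma_j=B\,\tau_0^{-1}\psi\big((\tau-t)/\tau_0\big)\Delta\tau+o(1)\mu.
$$

The move therefore adds $B+o(1)$, and the intermediate values stay between the endpoints up to $o(1)$. This preserves the bound on $\gamma_j$.

By (I2), unit $j$ is off on every input when $\gamma_j=-G+o(1)$. It is on at every input when $\gamma_j=G+o(1)$. So, up to $o(1)$, the vector $\mathbf v_j$ moves only between the start of the first move and the end of the second in each of its four windows, and after $T-2\tau_0$. By (13), its total movement is at most $40\Gamma n^2$ in each coordinate. This preserves the remaining bound in (I2).

### B.5 Writing the Weights

Fix a window for unit $j$ in pass $i$. By (13), during its two switch moves $\mathbf v_j$ changes by $O(\Gamma n^2\tau_0)=O(\nu)$. Let $\sum'$ denote summation over the rounds between the moves, where $\tau\in[t+1+\tau_0,t+4]$. In these rounds the unit is on and $\kappa=1$, so $\mathbf v_j$ changes by

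$$
s_j\sum_k\Big(\Gamma{\sum}'\omega_k\Big)\tilde{\mathbf x}_k+o(1).
$$

For a non-driver, the coefficient in parentheses is the change in its integrator, up to $o(1)$. By B.3,

$$
\Gamma{\sum}'\omega_k=\alpha+O(\nu).\tag{14}
$$

For the driver, multiply (11) by $\Gamma$ and sum. Writing $\alpha^{(k)}$ and $\xi_k$ for the target and integrator of example $k$, we get

$$
\Gamma{\sum}'|\omega_*|=\Gamma(3-\tau_0)+\frac1L\sum_{k\ne k_i}\alpha^{(k)}{\sum}'\psi(\tau-t-2)\,\Delta\xi_k+o(1).
$$

The clock is monotone, $\psi$ has bounded variation, and $|\xi_k|\le2n+1$. Summation by parts therefore bounds each inner sum by $O(n)$, however much $\xi_k$ oscillates. The middle term is $O(n^3/L)=O(\nu)$, and so

$$
\Gamma{\sum}'\omega_*=\zeta_i\,\Gamma(3-\tau_0)+O(\nu).\tag{15}
$$

Now add the four windows of unit $j$. The leading terms of (15) cancel between passes 3 and 5, and between passes 4 and 6. By (14) and the choice of targets, what remains is $\sum_k\alpha_{jk}\tilde{\mathbf x}_k+O(n\nu)$.

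After $T-2\tau_0$, (13) bounds the further movement of $\mathbf v_j$ by $O(\nu)$. By B.4, the last switch move gives $\gamma_j$ its claimed value. This proves (9). ∎

## C Proof of Lemma 3

As long as $\tau>T-\tau_0$ and the bits remain finished,

$$
F=h+\sum_kc_ke_k,\qquad c_2=R(T-\tau),\qquad c_k=\frac RL\xi_k\quad(k\ne2),
$$

where the $\xi_k$ are the permanent integrators. Put $R_2=R$, and $R_k=R\Gamma/L\ge R$ for $k\ne2$. By (4) and Lemma 1(ii, iii), a step of mass $\mu'$ changes the current residuals of the *actual network* by

$$
r_k\leftarrow r_k-R_k\,\omega_k\,\mathbb 1[k\in\mathcal B]+O(\mathrm{poly}\cdot\mu').\tag{16}
$$

**Reaching error $\varepsilon$.** Let

$$
\Phi=\sum_k\frac{\max(|r_k|-\varepsilon/4,\,0)}{R_k}.
$$

By Lemma 2, initially $\Phi\le\tau_1+o(1)\le2\tau_1$. We have $R_k|\omega_k|\le\varepsilon/4$. So by (A1), the main term of (16) never increases $\Phi$, and it decreases $\Phi$ by $|\omega_k|$ when $|r_k|\ge\varepsilon/2$. The error term adds at most $o(1)\mu'$.

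Suppose a round starts with training error above $\varepsilon$. By Lemma 1(i), the largest residual used in it has size at least $\varepsilon/2$. By (A2), that example has weight at least $\mu/n^2$. So the round decreases $\Phi$ by at least $\mu/(2n^2)$. The mass spent until the error is at most $\varepsilon$ is therefore at most $4n^2\tau_1=0.4\,\tau_0$.

Throughout this time, the clock moves by at most $(1+o(1))$ times the mass, and the bits move by $o(1)$. By induction, the conditions under which (16) was derived continue to hold.

**Predictions.** This mass moves each $\mathbf v_j$ by $O(\Gamma\tau_0)=O(\nu)$ and each $\gamma_j$ by $o(1)$. So (9) persists, and

$$
|h-A(\mathcal D)|=O(n^3\nu)\le\varepsilon/3\quad\text{on }\mathcal X.
$$

In particular $|h|=O(n^4)$. Whenever the training error is at most two, $c_k=F(\mathbf x_k)-h(\mathbf x_k)=O(n^4)$. At an unseen input, (4) then gives

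$$
\Big|\sum_kc_ke_k(\mathbf x^\star)\Big|=O(n^6/J)\le\varepsilon/3.
$$

Together with $|f-F|\le\delta$, this proves (3).

**Persistence.** Suppose $|\omega_k|\le\mu_0|r_k|$. Since $R_k\mu_0\le1$, the main term of (16) never overshoots zero. So $\Phi_0=\sum_k|r_k|/R_k$ decreases by at least $\mu'/2$ in every step. Initially $\Phi_0\le2\tau_1$, so the entire remaining run has mass at most $4\tau_1$.

Once the training error is at most $\varepsilon$, we have $\Phi_0\le K/R$, and the remaining mass is at most $2K/R$. By (16), no residual can then grow by more than $o(1)$. The training error stays below two, so (3) persists. ∎

## D Proof of Theorem 2

Appendices B and C use the network only through Lemma 1. It therefore suffices to realize that lemma in a plain network.

### D.1 Shallow Learners

The first hidden layer contains copies of the nonnegative inputs, and a unit $o$ with constant value one. The second contains copies of $\tilde{\mathbf x}$, and one unit per register. A register's value is the weight of the edge from $o$ to its unit. A large polynomial bias keeps that unit active, and is subtracted in the next layer. The third layer contains the units of $\tilde N+h$, with $\mathbf v_j$ on the edges from the copies of $\tilde{\mathbf x}$ to head unit $j$. All other edges start at zero.

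By positive homogeneity, we may multiply the activation of each unit $a$ by a scale $S_a>0$ without changing the function. In the original coordinates, an edge $a\to b$ then has rate $(S_a/S_b)^2$, and the bias of $b$ has rate $S_b^{-2}$. We use the following scales.

| Unit | Scale |
|---|---|
| $o$ | $\Lambda^{1/2}$ |
| unit of register $\phi$ | $\lambda_\phi^{-1/2}$ |
| second-layer copies of $\tilde{\mathbf x}$ | $\Lambda^{1/3}$ |
| head units | $\Lambda^{-1/6}\Gamma^{-1/2}$ |
| all others, inputs and output | $1$ |

Each fast variable has rate $\Lambda\lambda_\phi$. Every other edge and bias has rate at most $\Lambda^{2/3}$ times a polynomial in $R$. For large polynomial $\Lambda$, the slow parameters again move negligibly, and the argument of A.2 applies. A copy of an input may sit at the kink of its ReLU, but its slope affects only the gradients of slow parameters, which remain bounded. This proves (a).

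### D.2 General Learners

Run the training circuit in step 3 of the program, omit the windows, and use a single switch $\gamma$, whose only move takes it from $-G$ to $0$ in step 5. Replace the head by

$$
h(\mathbf x)=\sum_lb_l\,\sigma\big(\pi_l(\mathbf x,q)+\gamma\big),
$$

where $\pi_l\in[0,1]$ is the $l$th output of the prediction circuit and $b_l$ is its place value.

We compute the $\pi_l$ as follows. The third layer reads each bit by $\sigma(3q-1)-\sigma(3q-2)$, and obtains the binary digits of each coordinate of $\mathbf x$ by piecewise linear interpolation. Each further layer evaluates one level of the circuit by

$$
\mathrm{NAND}(a,b)=1-\min(a,b)=1-b+\sigma(b-a).
$$

Units with large positive biases carry $\tilde N$, $\gamma$ and the circuit values forward. All new units have scale one, so their weights are slow. The depth is $D+O(1)$.

We must check that depth does not amplify the movement of slow weights. For any slope in $[0,1]$ at $\sigma(b-a)$, the differential of a gate is minus a convex combination of the differentials of its inputs. So before the slow weights move, the Jacobian between any two layers has norm at most a polynomial $M\ge1$, for all such choices of slopes.

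Now perturb each layer's matrix by at most $\eta'$ in norm. Expanding the product, each Jacobian changes by at most $M\big((1+M\eta')^{D+O(1)}-1\big)$. A large polynomial $\Lambda$ makes this, and the corresponding changes of all activations, smaller than any prescribed inverse polynomial. In particular, the carrying units stay active. Thus parts (i) and (ii) of Lemma 1 hold, with arbitrary slopes allowed at the gate units.

Until the switch move, the head and its gradient vanish. From then on all bits are finished, so the head has zero derivative with respect to them, and its derivative with respect to $\gamma$ is at most $\mathrm{poly}$. This gives part (iii). It also shows that the head moves $\gamma$ by $o(1)$ in total, as B.4 requires. Finally, $\gamma=o(1)$ after the move, so $h=A(\mathcal D)+o(1)$ on $\mathcal X$. This replaces (9), and Appendices B and C give the result. ∎
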